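# A Short Proof that Transformers are Universal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu, Choraria, and Varshney state that a Transformer with a sufficient state function and a count-based output attains the conditional entropy of Markov data, with expected error $\mathcal O(|\mathcal S|/n)$ for $|\mathcal S|$ states and $n$ samples. We give a short proof that treats all Markov orders and attention spans at once. We obtain the entropy limits, and convergence to them, in full generality. The rate is false as printed: zero counts can make the expected loss infinite, and ergodicity alone allows slower convergence. We prove the rate after repairing these two points, with an explicit constant that is optimal in the worst case up to a logarithmic factor.

## 1 Introduction

Next-symbol prediction has been measured against conditional entropy since Shannon (1951), and universal prediction asks how to reach this benchmark without knowing the source (Merhav & Feder, 1998). Basu et al. (2023) brought this question to the Transformer (Vaswani et al., 2017). Their main result, Theorem 3.1, identifies the optimal test loss with a conditional entropy. It also asserts that a count estimator approaches this loss with expected error $\mathcal O(|\mathcal S|/n)$.

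Their argument has three cases. It imports a convergence rate for frequencies, expands a divergence to second order, and replaces random counts by their means, a calculation they describe as approximate. We know of no other proof of the theorem.

The closest rigorous results concern Laplace's add-one estimator. For independent samples, its expected risk has a classical short bound (Catoni, 1997; Mourtada & Gaïffas, 2022). The chain rule carries such bounds from joint to conditional distributions; see, e.g., Louati (2026). These results do not apply here, because overlapping windows are dependent even when the tokens are independent. Han et al. (2021) bound a related add-one risk for reversible Markov chains using spectral gaps, concentration, and fourth moments. Bondaschi & Gastpar (2026) give asymptotics for batches of binary first-order chains with positive transitions.

Our proof rests on one inequality. If $N$ counts the occurrences of a state–label pair in the training data, then
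$$
\mathbb E\,\frac1{N+c-1}\le\frac1{\mathbb EN},
$$
where $c$ measures the window length and the memory of the source. For binomial counts and $c=2$ this is classical (Chao & Strawderman, 1972). We prove it for dependent windows by cutting one loop out of the sample path.

The method is a size-bias coupling (Ghosh & Goldstein, 2011; Arratia & Baxendale, 2015), and it resembles the leave-a-window-out method of Pananjady et al. (2024). The loop is based at a state drawn from the stationary law, a device borrowed from stopping rules for Markov chains (Lovász & Winkler, 1995). This choice leaves behind an exact copy of the source, so there is no mixing error to estimate. The proof needs no concentration inequality, Taylor expansion, or separate treatment of rare states.

In summary, we prove the entropy limits and convergence under the original hypotheses and for the original estimator. **The rate cannot be proved as printed, because it is false.** We prove it with two repairs: zero counts are either excluded or smoothed, and the source is assumed to be hidden Markov. Counterexamples show that neither repair can simply be dropped.

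## 2 Definitions and Preliminaries

Logarithms are natural, and $X_a^b=(X_a,\dots,X_b)$. Beyond elementary probability, the main proof uses only Birkhoff's ergodic theorem and Gibbs' inequality. The former says that time averages of a bounded function of a stationary ergodic process converge almost surely to its mean. The latter says that $D(p\|q)=\sum_z p(z)\log\frac{p(z)}{q(z)}\ge0$ for probability vectors $p,q$.

### 2.1 Hidden Markov Sources

Let $V_t=(W_t,U_t)$ for $t\in\mathbb Z$. Here $W$ is a stationary irreducible Markov chain on a finite set, and $U$ is an i.i.d. sequence independent of $W$. We call a source of inputs $X_t$ and order-$l$ labels $Y_t$ *hidden Markov* if $X_t$ is a fixed function of $V_t$, and $Y_t$ is a fixed function of $V_t$ and $X_{t-l+1}^t$.

Let $h<\infty$ be the largest expected time to reach one state from another, in $W$ or in its time reversal. A state reaches itself in time $0$.

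This class contains i.i.d. inputs with independent label noise, for which $W$ has one state and $h=0$. It also contains all stationary ergodic binary Markov inputs of finite order, including periodic ones and ones with forbidden transitions. Next-token labels $Y_t=X_{t+1}$ for an order-$l$ chain are covered by taking $W_t=X_{t-l+1}^{t+1}$.

### 2.2 Transformers

We use the finite-state model of Basu et al. (2023). In a Transformer of attention span $k$, the embedding and attention layers compute a state
$$S_t=\bar g(X_{t-k+1}^t)\in\mathcal S,$$
which is constant if $k=0$. The output layer is a conditional distribution $q(y|s)$. As in their theorem, $\bar g$ is fixed and $q$ is fitted by counting.

## 3 Performance Limits of Transformers

### 3.1 Theoretical Limits

**Dataset.** An *order-$l$ Markov dataset* with state function $g$ is a stationary ergodic process $(X_t,Y_t)\in\{0,1\}^2$ in which the conditional law of $Y_t$ given $X_1^t$ depends only on
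$$G_t=g\big(X_{\max(t-l+1,1)}^t\big).$$
The pairs at times $1,\dots,n$ form the training set. We write $Z_t=(S_t,Y_t)$ and let $p$ be its law.

**Loss criterion.** The loss of $q$ on an infinite test sequence and the optimal loss are
$$
\mathcal L(q)=-\sum_{s,y}p(s,y)\log q(y|s),\qquad
\mathcal L^*=\min_f\ \mathbb E\big[-\log f(Y_k|G_k)\big],
$$
where $f$ ranges over conditional distributions. These are the quantities in equations (1) and (2) of Basu et al. (2023). The second does not depend on $n$.

**Bayesian estimator.** The complete training windows end at the positions $I=\{\max(k,1),\dots,n\}$. Put $\nu=|I|\ge n-k$, and assume $\nu\ge1$. Let $N(z)$ count the $t\in I$ with $Z_t=z$, and let $N(s)=N(s,0)+N(s,1)$. The estimator of Basu et al. and its add-one version are
$$
\hat p(y|s)=\frac{N(s,y)}{N(s)},\qquad \hat p^+(y|s)=\frac{N(s,y)+1}{N(s)+2}.
$$
Let $A_n$ be the event that $N(z)\ge1$ whenever $p(z)>0$. This is exactly the event on which $\mathcal L(\hat p)$ is defined and finite.

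We first state the limits and the rate, and then the obstacles to strengthening them. Both theorems are proved in Appendix A.

**Theorem 3.1.** *Consider an order-$l$ Markov dataset and a Transformer of span $k$ with $H(Y_k|S_k)=H(Y_k|G_k)$.*

*(a) The optimal loss is*
$$
\mathcal L^*=\begin{cases}H(Y_l|X_1^l)&\text{if } l\le k,\\ H(Y_k|X_1^k)&\text{if } l>k,\end{cases}
$$
*and no predictor of span $k$ has smaller loss.*

*(b) Almost surely, $A_n$ holds for all large $n$, and both $\mathcal L(\hat p)$ and $\mathcal L(\hat p^+)$ converge to $\mathcal L^*$.*

*(c) Suppose the source is hidden Markov, and put $c=2\max(k,l,1)+2h$. Then both $\mathbb E[(\mathcal L(\hat p)-\mathcal L^*);A_n]$ and $\mathbb E[\mathcal L(\hat p^+)-\mathcal L^*]$ are at most*
$$
\frac{2(1+c\log c)\,|\mathcal S|}{\nu}.
$$

Here $\mathbb E[\,\cdot\,;A_n]$ is the integral over $A_n$. Since $\mathbb P(A_n)\to1$ by (b), the original estimator also has expected error $\mathcal O(|\mathcal S|/n)$ conditionally on $A_n$.

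**Theorem 3.2.** *The following hold among datasets and state functions with $H(Y_k|S_k)=H(Y_k|G_k)$.*

*(a) There is an i.i.d. dataset with $\mathbb E\mathcal L(\hat p)=\infty$ for every $n$, however $0/0$ is defined.*

*(b) Let $l=k=1$. For every estimator, there is a dataset on which its expected excess loss is at least $1/(10\sqrt n)$ for infinitely many $n$.*

*(c) Let $l=k$, $1\le J\le k/2$, and $n\ge k^2$. There is a state function with $|\mathcal S|=J+1$ such that every estimator has expected excess loss at least $k|\mathcal S|/(100n)$ on some dataset with i.i.d. inputs and $h=0$.*

### 3.2 Understanding the limits

The two repairs correspond to two approximations in the original argument. Its Taylor expansion is valid only near the true probabilities, so it misses the samples with a zero count. These samples give Theorem 3.2(a), a well-known weakness of unsmoothed frequencies (see Mourtada, 2025).

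The argument also replaces $1/N$ by $1/\mathbb EN$. For a general ergodic source, a state can stay unseen for too long for this to work, which gives Theorem 3.2(b). For a hidden Markov source, Lemma A.1 turns the replacement into a valid inequality by adding $c-1$ to the count.

The constant in Theorem 3.1(c) does not depend on $g$, on $\bar g$, or on the smallest probability of a state–label pair. For i.i.d. inputs with independent label noise, $l\le k$, and $n\ge2k\ge2$, the bound is an absolute constant times $k\log(2k)\,|\mathcal S|/n$. By Theorem 3.2(c), at most the logarithm can be removed from a bound valid for all such sources and state functions.

## 4 Conclusion

The universal prediction property follows from one bound on the excess loss that holds for each training sample. The ergodic theorem sends this bound to zero, and leaving one loop out controls its expectation. The rate uses the hidden Markov assumption only through Lemma A.1, so it extends to any source satisfying that inequality.

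## A Proofs

**Lemma A.1.** *For a hidden Markov source and any $z$ with $p(z)>0$, the count $N=N(z)$ satisfies*
$$
\mathbb E\,\frac1{N+c-1}\le\frac1{\nu p(z)}.
$$

*Proof.* Put $r=\max(k,l,1)$, so that $Z_t$ is a fixed function of $V_{t-r+1}^t$. Fix $i\in I$, and draw a state $O$ from the stationary law of $W$, independently of $V$. Let $a$ be the last time $\le i-r$, and $b$ the first time $\ge i$, at which $W$ equals $O$. Delete the loop $V_{a+1}^b$ and close the gap:
$$
\tilde V=(\dots,V_{a-1},V_a,V_{b+1},V_{b+2},\dots),\qquad\text{indexed so that }\tilde V_i=V_a .
$$
Let $\tilde N$ be the count of $z$ over $I$ computed from $\tilde V$. Windows ending at $t\le a$ or $t\ge b+r$ survive intact. They move toward $i$ without passing it, so those in $I$ stay in $I$. Hence
$$
N\le\tilde N+T,\qquad T=b-a+r-1 .
$$

The event $\{a=\alpha,\,b=\beta\}$ depends only on $O$ and $W_\alpha^\beta$. Apply the Markov property at $\alpha$ and $\beta$. Given $(O,a,b,V_{a+1}^b)$, the two retained halves are then independent backward and forward chains started at $O$, with fresh noise. This is the law of $V$ conditioned on its hidden state at time $i$ being $O$. Since $O$ has the stationary law, $\tilde N$ has the law of $N$.

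This conditional law depends only on $O$, so given $O$, the sequence $\tilde V$ is independent of $(Z_i,T)$. As $Z_i$ is independent of $O$, it is also independent of $\tilde V$. Given $O$ and $V_{i-r}^i$, the hitting times $b-i$ and $i-r-a$ each have mean at most $h$. Therefore
$$
\mathbb E[T\mid Z_i,O,\tilde V]=\mathbb E[T\mid Z_i,O]\le 2h+2r-1=c-1 .
$$
Conditional Jensen's inequality now gives
$$
\mathbb E\,\frac{\mathbf 1\{Z_i=z\}}{\max(N,1)}
\ \ge\ \mathbb E\,\frac{\mathbf 1\{Z_i=z\}}{\tilde N+T}
\ \ge\ \mathbb E\,\frac{\mathbf 1\{Z_i=z\}}{\tilde N+c-1}
\ =\ p(z)\,\mathbb E\,\frac1{N+c-1}.
$$
Summed over the $\nu$ positions $i\in I$, the left side is at most $1$. ∎

**Proof of Theorem 3.1.** (a) By Gibbs' inequality, the least loss in predicting $Y_k$ from a finite random variable $R$ is $H(Y_k|R)$. Thus $\mathcal L^*=H(Y_k|G_k)$. The law of $Y_k$ given $X_1^k$ depends only on $G_k$, so this equals $H(Y_k|X_1^k)$, the least loss at span $k$. If $l\le k$, then $G_k$ is a function of $X_{k-l+1}^k$. The same value then equals $H(Y_k|X_{k-l+1}^k)$, which is $H(Y_l|X_1^l)$ by stationarity.

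(b) Both estimators have the form $q(y|s)$ for a joint distribution $q$. For $\hat p^+$ take $q(z)=(N(z)+1)/(\nu+2|\mathcal S|)$. For $\hat p$, work on $A_n$ and take $q(z)=N(z)/\nu$. In both cases,
$$q(z)\ge\frac{\max(N(z),1)}{\nu+2|\mathcal S|}\qquad\text{whenever }p(z)>0.$$
By hypothesis $\mathcal L^*=H(Y_k|S_k)$. Writing $p_S,q_S$ for the state marginals and using $\log(1+x)\le x$, we get
$$
0\le\mathcal L(q)-\mathcal L^*=D(p\|q)-D(p_S\|q_S)\le D(p\|q)\le B, \tag{1}
$$
where
$$
B=\frac{2|\mathcal S|}{\nu}+\sum_{z:\,p(z)>0}p(z)\log\frac{\nu p(z)}{\max(N(z),1)} .
$$
By the ergodic theorem, $N(z)/\nu\to p(z)$ almost surely for each of the finitely many $z$. So $A_n$ eventually holds and $B\to0$.

(c) Applied to $\hat p^+$, (1) shows that $B\ge0$ always. Both expectations are therefore at most $\mathbb EB$. Fix $z$ with $p(z)>0$ and put
$$\mu=\nu p(z),\qquad x=\max(N(z),1),\qquad u=\frac1{x+c-1}.$$
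Then $cu\le1$ and $xu=(1-cu)\cdot1+cu\cdot\frac1c$. Concavity of the logarithm gives $\log(xu)\ge-cu\log c$, and hence
$$
\log\frac\mu x=\log(\mu u)-\log(xu)\le\mu u-1+cu\log c .
$$
Lemma A.1 gives $\mathbb Eu\le1/\mu$, so the right side has mean at most $(c\log c)/\mu$. Each of the at most $2|\mathcal S|$ terms of the sum in $B$ thus has mean at most $(c\log c)/\nu$. It follows that $\mathbb EB\le2(1+c\log c)|\mathcal S|/\nu$. ∎

**Proof of Theorem 3.2.** (a) Let all inputs and labels be independent fair bits. With probability $2^{-n}$, every training label is $0$. Then $\hat p(1|s)=0$ at a visited state $s$, while $p(s,1)>0$, so the loss is infinite.

For (b) and (c) we use the standard random-labeling argument (Devroye et al., 1996, Ch. 7). Take $l=k$, with $g=\bar g$ on full windows and $g$ the identity on shorter ones. Let $Y_t=\theta(S_t)$ for a map $\theta:\mathcal S\to\{0,1\}$. Then the entropy hypothesis holds and $\mathcal L^*=0$.

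Choose $\theta$ uniformly at random. If a state $s$ is absent from $S_1,\dots,S_n$, then $\theta(s)$ is still a fair bit given the inputs and the training labels. Predicting it costs at least $\log2$ on average. Hence, for every estimator $q$ and every $n$, some $\theta$ satisfies
$$
\mathbb E\mathcal L(q)\ge\log2\,\sum_s p(s)\,\mathbb P\big(s\notin\{S_1,\dots,S_n\}\big). \tag{2}
$$

(b) Let $S_t=X_t$. Let the ones of $X$ form a stationary renewal process whose gaps are at least $j$ with probability $j^{-3/2}$, for $j\ge1$. This process is ergodic, with mean gap $\zeta=\sum_{j\ge1}j^{-3/2}<3$. We have $\mathbb P(X_1=1)=1/\zeta$, and the first one at a positive time occurs at time $j$ with probability $j^{-3/2}/\zeta$. The term $s=1$ in (2) is therefore
$$
\frac{\log2}{\zeta^2}\sum_{j>n}j^{-3/2}\ge\frac{2\log2}{9\sqrt{n+1}}\ge\frac1{10\sqrt n}.
$$
There are only four maps $\theta$, so one of them satisfies (2) for infinitely many $n$.

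(c) Let the inputs be i.i.d. Bernoulli with parameter $\varepsilon=1/(2\sqrt n)$, so that $k\varepsilon\le1/2$. Give a window the state $j\in\{1,\dots,J\}$ if it contains exactly two ones and they are at distance $j$. Give all other windows the state $0$. For $1\le j\le J$,
$$
p(j)=(k-j)\varepsilon^2(1-\varepsilon)^{k-2}\ge\frac k{16n}.
$$
State $j$ appears among $S_1,\dots,S_n$ only if $X_t=X_{t+j}=1$ for one of at most $2n$ values of $t$. This has probability at most $2n\varepsilon^2=1/2$. Since $J\ge|\mathcal S|/2$, the right side of (2) is at least
$$
\frac{kJ\log2}{32n}\ge\frac{k|\mathcal S|}{100n}. \qquad ∎
$$
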